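# Quasigroup Existence and the Limits of Local Translations to Answer Set Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far better translations of *all-different* can improve nogood learning on the quasigroup existence problems QG3, QG4, QG6 and QG7. For sufficiently large order $n$, we show that each has a solution exactly when $n\equiv0,1\pmod4$. In particular, QG7 has solutions of even order. For the other large orders, resolution needs $2^{\Omega(n^2)}$ steps if every proposition describes one cell, however strongly *all-different* is propagated. It still needs $2^{\Omega(n)}$ steps if arbitrary auxiliary propositions are attached to each row and its corresponding column. For QG3 and QG4, both bounds are attained up to a constant factor in the exponent.

**Keywords:** answer set programming, decomposition, proof complexity, quasigroups

## 1 Introduction

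Constraint Satisfaction Problems can be solved by translating them to Answer Set Programming (ASP) and applying Conflict-Driven Nogood Learning (CDNL). Drescher and Walsh (2010) gave support, bound and range encodings of the *all-different* constraint for this purpose. Among their benchmarks are the quasigroup existence problems QG1–QG7 of Fujita et al. (1993). Their encodings outperformed the competing systems on the hardest of these instances, which they attribute to learning across constraints. Yet the runtimes grow quickly with the order, and stronger consistency brings little. This raises the question of whether a better decomposition could change the picture.

An answer requires knowing which instances are unsatisfiable. QG1, QG2 and QG5 have solutions of all large orders. QG3 and QG4 have solutions of large order $n$ exactly when $n\equiv0,1\pmod 4$. Solutions are also known for QG6 when $n\equiv0,1\pmod4$, and for QG7 when $n\equiv1\pmod4$, with finitely many exceptions (see Bennett 1989; Slaney et al. 1995). Whether QG6 and QG7 have solutions in the other residue classes was left open in that work, and we know of no later answer.

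This paper settles these classes for large $n$ and bounds the cost of the unsatisfiable instances. A sign argument excludes $n\equiv2,3\pmod4$. On the other hand, QG7 has a solution for every large multiple of four, although exhaustive search finds none of order 8 or 12. The construction rests on an identity between three permutations of nine points.

The same construction leads to lower bounds that cover all but finitely many unsatisfiable instances of QG1–QG7. With built-in cardinality constraints, CDNL needs $2^{\Omega(n^2)}$ conflicts on each encoding of Drescher and Walsh, and no propagator for *all-different* over the same atoms avoids this. For QG3 and QG4, counters shared between row $a$ and column $a$ shorten the refutations to $2^{O(n)}$ steps. No translation that is local in this sense achieves $2^{o(n)}$.

Our lower bounds embed the parity formulas studied by Urquhart (1987) and apply the method of Ben-Sasson and Wigderson (2001). Reductions in this spirit are known for the mutilated chessboard (Dantchev and Riis 2001) and for associativity of multipliers (Liew 2026). We are not aware of earlier lower bounds for QG1–QG7.

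Section 2 fixes the notation and the class of encodings. Section 3 determines the large orders that have solutions, Section 4 proves the bounds on refutations, and Section 5 concludes.

## 2 Background

### 2.1 Nogoods and Resolution

A *nogood* is a set of signed literals $\mathbf Tp$ or $\mathbf Fp$. An assignment *violates* it if it makes all its literals true. *Resolution* derives $\delta\cup\delta'$ from $\delta\cup\{\mathbf Tp\}$ and $\delta'\cup\{\mathbf Fp\}$. A *refutation* is a derivation of the empty nogood, and its *length* is its number of nogoods.

A run of CDNL that proves unsatisfiability with $s$ conflicts over $v$ propositions yields a refutation of length $O(sv)$, whatever its heuristics and restarts (cf. Beame et al. 2004). Likewise, if unit-propagation finds a conflict from assumptions $\delta$, then a subset of $\delta$ has a derivation of length $O(v)$.

**Theorem 1 (Ben-Sasson and Wigderson 2001).** *Suppose a set of nogoods over $v$ propositions, each with at most $w$ literals, has a refutation of length $s$. Then it has a refutation in which every nogood has at most $w+O(\sqrt{v\log s})$ literals.*

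### 2.2 Quasigroup Existence

A *table* of order $n$ gives each *cell* $(a,b)\in[1,n]^2$ a value $a\cdot b\in[1,n]$, also written $ab$. It is a *quasigroup* if every row and column satisfies *all-different*. We consider four identities:

$$
\begin{array}{llll}
\text{QG3:}&(ab)(ba)=a,\qquad&\text{QG4:}&(ba)(ab)=a,\\
\text{QG6:}&(ab)b=a(ab),&\text{QG7:}&(ba)b=a(ba).
\end{array}
$$

Unless stated otherwise, one of them is fixed throughout. An *instance* of the identity is the equation for one pair $(a,b)$.

As in Drescher and Walsh (2010), a *solution* is a quasigroup that satisfies the identity and the *unary axioms* $a\cdot a=a$ (idempotence) and $a\cdot n\ge a-1$. The second axiom only breaks symmetry. If $a\mapsto a\cdot n$ is a permutation fixing $n$, we can satisfy it by renaming the other elements so that each cycle runs downwards through consecutive numbers.

### 2.3 Local Encodings

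The *cross* of an element $a$ is the union of row $a$ and column $a$. A *local encoding* is a set of nogoods over two kinds of propositions. A *cell proposition* has a fixed meaning of the form "the value of cell $c$ lies in $D$". An *auxiliary proposition* belongs to one element. Each nogood must be of one of two types.

1. An *axiom nogood* contains only cell propositions, of at most three cells. There is one instance of the identity or of a unary axiom such that no table satisfying this instance violates the nogood.
2. A *nogood of element $a$* contains only cell propositions of the cross of $a$ and auxiliary propositions of $a$. For every table in which row $a$ and column $a$ satisfy *all-different*, the auxiliary propositions of $a$ can be set so that no nogood of $a$ is violated.

A local encoding is *plain* if it has no auxiliary propositions. We do not limit the number of propositions or nogoods.

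**Example 1.** Drescher and Walsh use atoms $e(c,i)$, $b(c,i)$ and $r(c,l,u)$, meaning that the value of $c$ equals $i$, is at most $i$, or lies in $[l,u]$. These atoms, and the bodies of the rules defining them, are cell propositions. We read an integrity constraint as a nogood. The direct encoding of the identity then consists of axiom nogoods.

Their support, bound and range encodings express *all-different* by cardinality constraints within one row or column. If these are expanded into integrity constraints or explained by a built-in propagator, the encoding is plain. It stays plain when we add all explanations of any sound propagator for *all-different*, including one for domain consistency.

If the cardinality constraints are translated by the counters of Simons et al. (2002), the encoding is local. The same holds for any correct translation that gives each row and column its own new atoms.

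## 3 Orders of Solutions

### 3.1 A Parity Condition

Define maps on pairs by
$$L(a,b)=(a,ab),\qquad R(a,b)=(ab,b),\qquad \sigma(a,b)=(b,a).$$
In a quasigroup, all three are permutations. Parity arguments for Latin squares go back to Norton and Stein (1956), and the following statement is known for QG3 and QG4.

**Theorem 2.** *A finite quasigroup satisfying QG3, QG4, QG6 or QG7 has order $n\equiv0,1\pmod4$.*

*Proof.* Since $\sigma$ consists of $\binom n2$ transpositions, it suffices to show that $\sigma$ is even. Let $P(a,b)=(ab,ba)$.

For QG3, we have $LP=\sigma L$ and $R\sigma P=\sigma R$. Thus both $P$ and $\sigma P$ are conjugate to $\sigma$, so $\sigma$ is even.

For QG4, we have $P^2=\sigma$. Hence $P$ is a permutation and $\sigma$ is even.

For QG6, we have $LR(a,b)=(ab,(ab)b)$ and $RL(a,b)=(a(ab),ab)$. Hence $LR=\sigma RL$, and $\sigma$ is even.

For QG7, we have $(\sigma L)^2(b,a)=((ba)b,ba)$ and $(\sigma R)^2(b,a)=(ba,a(ba))$. Hence $(\sigma L)^2=\sigma(\sigma R)^2$, and again $\sigma$ is even. ∎

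### 3.2 Admissible Graphs

It is classical that idempotent models of a two-variable identity can be glued along the blocks of a design (see Bennett 1989). We also glue pieces that are not complete graphs.

All graphs are finite and simple. An *arc* is an ordered pair of adjacent vertices. Call a graph *admissible* if one can assign a vertex $ab$ to each arc $(a,b)$ so that $L$ and $R$ are permutations of the set of arcs and, for every arc, both sides of the identity are defined and equal.

An edge-disjoint union of admissible graphs is admissible, because $L$, $R$ and the identity never leave a piece. Moreover, $K_n$ is admissible exactly when there is a solution of order $n$: add or remove the products $aa=a$, and rename the elements as above.

**Example 2.** Over a finite field, put $ab=\alpha a+\beta b$ with $\alpha+\beta=1$ and $\alpha\beta\ne0$. In characteristic two, this satisfies QG3 and QG6, so $K_4$ and $K_8$ are admissible for both. If $\alpha^2+\beta^2=0$, it satisfies QG4 and QG7. Taking $\alpha=(1+\sqrt{-1})/2$ shows that $K_5$ and $K_9$ are admissible for both. For QG4, an idempotent model of order 12 is known (Fujita et al. 1993; Slaney et al. 1995), so $K_{12}$ is admissible as well.

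### 3.3 A Graph of Odd Degree for QG7

Gluing complete graphs of order $1\bmod4$ produces only degrees divisible by four. To reach even orders, we need a different piece. We obtain it as a coset graph (Sabidussi 1964).

**Theorem 3.** *There is a 27-regular graph that is admissible for QG7.*

*Proof.* Let $\Gamma$ be the group of permutations of $\mathbb Z_9$, composed from right to left. Let $H$ be the subgroup of the 27 maps $x\mapsto ux+v$ with $u\in\{1,4,7\}$ and $v\in\mathbb Z_9$. Put
$$\lambda(x)=7x+4,\qquad \rho(x)=7x+5,\qquad \tau=(1\;6)(2\;4)(3\;8)(5\;7).$$
Then $\lambda,\rho\in H$, while the involution $\tau$ is not in $H$. Their values are as follows.

| $x$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $\tau$ | 0 | 6 | 4 | 8 | 2 | 7 | 1 | 5 | 3 |
| $\lambda$ | 4 | 2 | 0 | 7 | 5 | 3 | 1 | 8 | 6 |
| $\rho$ | 5 | 3 | 1 | 8 | 6 | 4 | 2 | 0 | 7 |
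| $\tau\rho$ | 7 | 8 | 6 | 3 | 1 | 2 | 4 | 0 | 5 |
| $\lambda\tau\lambda$ | 0 | 5 | 4 | 3 | 8 | 6 | 1 | 7 | 2 |

The last row is the square of the row above it. Therefore
$$\lambda\tau\lambda=\tau\rho\tau\rho,\qquad\text{and hence}\qquad\lambda\tau H=\tau\rho\tau H.\tag{1}$$

Next we show that $H\cap\tau H\tau$ is trivial. Elements of $H$ act on the residue classes modulo 3 by translation. So an element $h$ of the intersection permutes the images of these classes under $\tau$, which are
$$\{0,1,8\},\qquad\{2,5,6\},\qquad\{3,4,7\}.$$
Only the first set contains all three residues, so $h$ preserves it. Since $h$ has odd order, it preserves the other two as well. The residues of $\{2,5,6\}$ are $2,2,0$, so the translation induced by $h$ is trivial. Hence $h$ fixes each of $0,1,8$. An affine map fixing $0$ and $1$ is the identity.

Take the left cosets of $H$ as vertices, and as arcs the pairs
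$$[g]=(gH,\;g\tau H),\qquad g\in\Gamma.$$
There are no loops, and the reverse of $[g]$ is $[g\tau]$. If $[g]=[g']$, then $g^{-1}g'\in H\cap\tau H\tau$, so $g=g'$. The graph is therefore simple and 27-regular.

Define the product on the arc $[g]$ to be $g\lambda\tau H$. Then $L[g]=[g\lambda]$ and, by (1), $R[g]=[g\tau\rho\tau]$. Both maps permute the arcs.

Finally, let $(b,a)=[g]$. Then $(ba,b)=\sigma L[g]=[g\lambda\tau]$ and $(a,ba)=\sigma R[g]=[g\tau\rho]$. Using both parts of (1),
$$a(ba)=g\tau\rho\,\lambda\tau H=g\tau\rho\tau\rho\,\tau H=g\lambda\tau\lambda\,\tau H=(ba)b.\qquad∎$$

### 3.4 Dense Graphs

We use the following extension of a theorem of Wilson (1976). Write $\|X\|$ for the number of edges of a graph $X$.

**Theorem 4 (Barber et al. 2016).** *For every graph $Y$ with at least one edge, there is $\varepsilon_0>0$ such that the following holds for all large $n$. Let $X$ have $n$ vertices and minimum degree at least $(1-\varepsilon_0)n$. If $\|Y\|$ divides $\|X\|$, and the greatest common divisor of the degrees of $Y$ divides every degree of $X$, then $X$ is an edge-disjoint union of copies of $Y$.*

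**Theorem 5.** *For each of QG3, QG4, QG6 and QG7, there are $0<\varepsilon\le1/20$ and $n_0$ such that every graph with $n\ge n_0$ vertices, minimum degree at least $(1-\varepsilon)n$ and an even number of edges is admissible.*

*Proof.* Let $Y$ be the disjoint union of

- $K_4$ and $K_8$ for QG3 and QG6,
- $K_5$ and $K_{12}$ for QG4,
- $K_5$ and the graph of Theorem 3 for QG7.

In each case $Y$ is admissible and its degrees have greatest common divisor one. Put $\varepsilon=\min(\varepsilon_0/2,1/20)$, and let $X$ be a graph as in the statement.

Example 2 gives two admissible cliques $K,K'$ on at most nine vertices, with 6 and 28 edges or with 10 and 36 edges. In both cases the greatest common divisor is two. As $\|X\|$ is even, there are $0\le i,j<\|Y\|$ with
$$i\|K\|+j\|K'\|\equiv\|X\|\pmod{\|Y\|}.$$
For large $n$, we can greedily find $i$ copies of $K$ and $j$ copies of $K'$ in $X$, all vertex-disjoint. Deleting their edges lowers each degree by at most eight. By Theorem 4, the rest decomposes into copies of $Y$. ∎

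Applying Theorem 5 to $K_n$ complements Theorem 2.

**Corollary 1.** *For all sufficiently large $n$, each of QG3, QG4, QG6 and QG7 has a solution of order $n$ if and only if $n\equiv0,1\pmod4$.*

## 4 Length of Refutations

In this section $n\equiv2,3\pmod4$, so $\binom n2$ is odd and there is no solution.

### 4.1 Lower Bounds

By Theorem 5, a large clique is admissible even after a few edges are removed, provided that an even number remain. We let many cliques pass single edges to each other, so that the parity defect can be moved to any of them.

Let $G$ be a cubic graph. For clarity, we call its vertices *nodes* and its edges *links*. The *neighbourhood* of a link consists of the five links that meet one of its ends. A node is *even* in an orientation of $G$ if its out-degree is even.

**Lemma 1.** *There are constants $N$ and $\gamma>0$ with the following property. Let $n$ be large, let $\ell$ be an integer with $1\le\ell\le\gamma n$, and let $G$ be cubic with $m\le\ell n/(2N)$ nodes, where $m\equiv2\pmod4$. Then there are tables $T_y$ of order $n$, one for each orientation $y$ of $G$, and sets $\Lambda_a$ of at most $\ell$ links, one for each element $a$, such that:*

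1. *every $T_y$ satisfies the unary axioms;*
2. *each cell in the cross of $a$ is constant, or is determined by $y$ on the neighbourhood of one link in $\Lambda_a$;*
3. *if all ends of links in $\Lambda_a$ are even in $y$, then $T_y$ satisfies all-different on row $a$ and column $a$, and every instance $(a,b)$ of the identity.*

*Proof.* Take $\varepsilon$ and $n_0$ from Theorem 5. Let $N\ge\max(n_0,2/\varepsilon)$ be a multiple of four, and put $\gamma=\varepsilon/(4N^2)$.

For each node take a copy of $K_N$, and mark three disjoint edges in it, one for each incident link. For each link, identify its two marked edges. The resulting graph $W$ has at most $Nm$ vertices and maximum degree at most $\Delta=2N$. Its number of edges, $m\binom N2-3m/2$, is odd.

We map the vertices of $W$ to $[1,n-1]$ by the greedy method for harmonious colourings (cf. Lee and Mitchem 1987). We maintain three conditions:

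- vertices at distance one or two have different images;
- different edges have different unordered pairs as images;
- no element is used more than $\ell$ times.

For the next vertex, the first condition excludes at most $\Delta^2$ elements. The image of each of its neighbours lies on at most $\ell\Delta$ edges already mapped, so the second condition excludes at most $\ell\Delta^2$ elements. The new edges differ from each other by the first condition. The third condition excludes at most $Nm/\ell\le n/2$ elements. The total is at most $\Delta^2+\varepsilon n+n/2<n-1$, so the process succeeds.

Let $X$ be $K_n$ without the images of the edges of $W$. It has an even number of edges, and minimum degree at least $n-1-\ell\Delta\ge(1-\varepsilon)n$. So $X$ is admissible. Fix a product on its arcs.

Given an orientation $y$, award each marked edge to the head of its link. Let $X_u(y)$ be the image of the clique of node $u$, without the edges awarded to other nodes. Together with $X$, these graphs partition the edges of $K_n$. If $u$ is even, then $X_u(y)$ has an even number of edges and minimum degree at least $N-2$, so it is admissible. Fix a product for each such graph.

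Define $T_y$ by these products and $aa=a$. On $X_u(y)$ for a node $u$ that is not even, put $ab=a$.

For each vertex $w$ of $W$, choose a link as follows. If $w$ lies on a marked edge, take the link of that edge. Otherwise take any link at the node whose clique contains $w$. Let $\Lambda_a$ consist of the links chosen for the preimages of $a$.

Every edge of $W$ at $w$ is awarded to an end of the chosen link. Its owner and its products are determined by the orientation of the neighbourhood of that link. This gives property 2. Under the assumption of property 3, every edge of $K_n$ at $a$ lies in an admissible piece, which gives the conclusion.

The element $n$ is not an image of a vertex of $W$. So column $n$ is the same permutation in all the tables, and one renaming of the elements gives property 1. ∎

**Theorem 6.** *Consider QG3, QG4, QG6 or QG7 of sufficiently large order $n\equiv2,3\pmod4$. Every refutation of a plain encoding has length $2^{\Omega(n^2)}$. Every refutation of a local encoding has length $2^{\Omega(n)}$. The constants do not depend on the encoding.*

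*Proof.* Put $\ell=\lfloor\gamma n\rfloor$ in the plain case and $\ell=1$ in the local case. Let $m$ be the largest integer with $m\equiv2\pmod4$ and $m\le\ell n/(2N)$. We prove the bound $2^{\Omega(m)}$.

There is a constant $h>0$ such that, for all large even $m$, some cubic graph $G$ on $m$ nodes has at least $h|U|$ links leaving every set $U$ of at most $m/2$ nodes (Bollobás 1988). Apply Lemma 1 to this graph.

We turn each proposition into a Boolean function of $y$. A cell proposition is evaluated in $T_y$. For auxiliary propositions, fix a setting that violates no nogood of $a$ for each content of the cross of $a$ that satisfies both *all-different* constraints. For other contents, set them to false. Auxiliary propositions occur only when $\ell=1$. By property 2, each proposition is therefore constant or a function of the neighbourhood of one link. There are at most $2^{32}$ such functions per link.

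Given a refutation of length $s$, substitute the constants and identify propositions that denote the same function. Resolution is closed under such substitutions, so we obtain a refutation of length at most $s$ over $O(m)$ propositions. By property 2, its input nogoods have $O(\ell)$ literals. Theorem 1 now gives a refutation in which every nogood has
$$O\big(\ell+\sqrt{m\log s}\big)\tag{2}$$
literals.

For a nogood $\delta$, let $\mu(\delta)$ be the least size of a set $U$ of nodes such that no orientation in which all of $U$ is even violates $\delta$. This is well defined: the out-degrees sum to the odd number $3m/2$, so not all nodes can be even. The measure has three properties.

- Every input nogood has $\mu\le2\ell<m/3$, by properties 1 and 3.
- The empty nogood has $\mu=m$. Indeed, $G$ is connected, and adjusting the links of a spanning tree from the leaves upwards makes all nodes even except an arbitrarily chosen root.
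- The measure of a resolvent is at most the sum of the measures of its premises.

Hence some nogood $\delta$ in the refutation has $m/3<\mu(\delta)\le2m/3$. Let $U$ be a smallest set for $\delta$, and consider a link from $u\in U$ to a node outside $U$. By minimality, some orientation violates $\delta$ while all of $U\setminus\{u\}$ is even. In this orientation $u$ is not even. Reversing the link makes all of $U$ even, so $\delta$ is no longer violated. Thus some proposition in $\delta$ depends on this link.

At least $hm/3$ links leave $U$, and each proposition depends on at most five links. So $\delta$ has at least $hm/15$ literals. Since $\ell=O(m/n)$, comparison with (2) gives $\log s=\Omega(m)$. ∎

The encodings of Example 1 have polynomially many propositions, so the bounds carry over to conflicts.

**Corollary 2.** *On the instances of Theorem 6, CDNL needs $2^{\Omega(n^2)}$ conflicts with the support, bound or range encoding and built-in cardinality constraints. This holds for every limit on the size of Hall intervals, and also with any sound propagator for all-different that gives explanations over the same atoms. If the cardinality constraints are translated into counters, CDNL needs $2^{\Omega(n)}$ conflicts.*

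### 4.2 Upper Bounds

Enumerating all tables refutes the support encoding in $2^{O(n^2\log n)}$ steps for each of the four problems. For QG3 and QG4, we can match both parts of Theorem 6.

The support encoding states that each cell has exactly one value, and that no two cells of a row or column share a value. We include the direct encoding of the identity and of the unary axioms.

**Lemma 2.** *Consider QG3 or QG4, and assume $ab=x$ and $ba=y$, where $a\ne b$. Then unit-propagation either finds a conflict, or*
$$O=\{(a,b),(b,a),(x,y),(y,x)\}$$
*consists of four off-diagonal cells. In the second case it sets $(xy,yx)$ to $(a,b)$ for QG3, and to $(b,a)$ for QG4.*

*Proof.* The instances $(a,b)$ and $(b,a)$ of the identity exclude all other values for $xy$ and $yx$. If $x=y$, this is a conflict. If $x\in\{a,b\}$, there is a conflict with idempotence and *all-different*. Otherwise the four cells are distinct. ∎

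**Theorem 7.** *For QG3 and QG4 of order $n\equiv2,3\pmod4$, the support encoding has a refutation of length $2^{O(n^2)}$.*

*Proof.* For a cell $c=(a,b)$ and a value $i$, put $L_i(c)=(a,i)$. Put $M_i(c)=(i,a)$ for QG3, and $M_i(c)=(i,b)$ for QG4. We omit $i$ when $c$ has an assigned value. Two cells with the same image under $L$, or the same image under $M$, violate *all-different*. In Lemma 2, inspection gives $M(a,b)=L(x,y)$ and $M(O)=L(O)$.

Let $C$ be a set of off-diagonal cells that is closed under transposition and has size divisible by four. Let $E\subseteq[1,n]^2$. Define $\delta(C,E)$ to contain $\mathbf Fe(c,i)$ whenever the three statements
$$c\in C,\qquad L_i(c)\in E,\qquad M_i(c)\in E$$
do not all have the same truth value. We derive a subset of every $\delta(C,E)$, in order of decreasing $|C|$.

Since four does not divide $n(n-1)$, there is an off-diagonal cell $(a,b)\notin C$. Assume the literals of $\delta(C,E)$ together with $ab=x$ and $ba=y$, and propagate on the input nogoods. Suppose there is no conflict. Then $L(x,y)=M(a,b)\notin E$, so $(x,y)\notin C$. Hence $O$ is disjoint from $C$.

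All literals of $\delta(C\cup O,\,E\cup L(O))$ now hold. For a cell in $O$, the assigned value makes all three statements true, and the other values are excluded. For a cell outside $O$, a value with $L_i(c)\in L(O)$ or $M_i(c)\in M(O)$ is excluded by *all-different*. For its remaining values, the three statements are unchanged. So we have a conflict with a nogood derived earlier.

Trying all $x$ and $y$ derives a subset of $\delta(C,E)$ in polynomially many steps. There are at most $4^{n^2}$ pairs $(C,E)$, and $\delta(\emptyset,\emptyset)$ is empty. ∎

The set $O$ is determined by row $a$ and column $a$ together. This allows us to replace the sets $C$ and $E$ by one small counter per element.

**Theorem 8.** *For QG3 and QG4 of order $n\equiv2,3\pmod4$, there is a local encoding of polynomial size with a refutation of length $4^nn^{O(1)}$.*

*Proof.* Number the two-element subsets of $[1,n]$ as $p_1,\dots,p_q$. The *key* of an off-diagonal cell $(a,b)$ is the least $t$ with $p_t=\{a,b\}$ or $p_t=\{ab,ba\}$.

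Extend the support encoding as follows. For each element $a$, add atoms $z(a,b,t)$ stating that $(a,b)$ has key $t$, defined from the values of $(a,b)$ and $(b,a)$. Add a counter modulo four that starts at zero and runs in rounds $t=1,\dots,q$. In round $t$ it adds the atoms $z(a,b,t)$, one $b$ at a time. Require its final value to be $n-1$ modulo four. Each off-diagonal cell has exactly one key, so this requirement excludes no table. The encoding is local and has polynomial size.

For each $t$ and each $v\in\mathbb Z_4^n$ with sum zero, we derive that the counters cannot have the values $v$ after round $t$. We proceed in order of decreasing $t$. For $t=q$, the claim follows from the final requirements, since $n(n-1)\equiv2\pmod4$.

Assume the values $v$ after round $t-1$. Try all values for the two cells of $p_t$, and let $O$ be given by Lemma 2 if there is no conflict. The four cells of $O$ have the same key, so propagation makes their atoms for round $t$ all true or all false.

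Suppose a cell $(a,b)\notin O$ had key $t$. Then $\{ab,ba\}=p_t$. By Lemma 2 applied to $(a,b)$, the two cells of $p_t$ would have the values $a$ and $b$, which would put $(a,b)$ in $O$. Trying all values of $ab$ and $ba$ therefore derives, in polynomially many steps, that $z(a,b,t)$ is false.

Unit-propagation now computes the counters after round $t$. Their sum has grown by zero or four, which conflicts with a nogood derived earlier. There are at most $(q+1)4^n$ pairs $(t,v)$. The case $t=0$ and $v=0$ contradicts the initial values. ∎

## 5 Conclusions

We have determined the large orders for which QG6 and QG7 have solutions, and bounded what local translations can achieve on the unsatisfiable quasigroup existence problems. Stronger propagation of *all-different* over cell propositions leaves refutations of length $2^{\Omega(n^2)}$. For QG3 and QG4, the best plain encodings need $2^{\Theta(n^2)}$ steps and the best local encodings need $2^{\Theta(n)}$. Subexponential refutations require an encoding that is not local.

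These results are asymptotic. They do not predict runtimes at the small orders used in experiments, and they do not identify the smallest even order of a solution to QG7. It also remains open whether the logarithmic gap in the exponent for QG6 and QG7 can be closed, and whether $2^{\Omega(n^2)}$ steps are needed when rows and columns have separate auxiliary atoms.
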